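# Density of proper directional Pareto minima of convex sets for almost every position of the directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A directional Pareto minimum is proper if it survives a small enlargement of the set of directions. Let $A\subset\mathbb R^d$ be compact and convex, and let $L$ be a closed set of unit vectors in an open half-space. If $L$ generates a convex cone, the proper minima are dense in the set of minima, by the Arrow–Barankin–Blackwell theorem. For every other $L$ this fails for some $A$. We prove that, for any such $A$ and $L$, density holds for almost every linear image of $L$. The same statement for almost every rotation of $L$ is true if and only if $d\le3$. The exceptional rotations form a countable set for $d=2$ and a null set, possibly of full Hausdorff dimension, for $d=3$. For $d\ge4$ they can fill a neighborhood of the identity, even when $L$ is finite. The result on linear images extends to weak minima of finite-dimensional cone-convex set-valued problems with nonempty values, a solid ordering cone and a solid convex constraint set.

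**Keywords:** directional minimality · proper efficiency · enlargement of cones · Arrow–Barankin–Blackwell theorem

**Mathematics Subject Classification (2020):** 90C29 · 90C31 · 52A20

## 1 Introduction

Directional Pareto minimality, introduced in [6], compares a point only with the points reached from it along a prescribed closed set $L$ of directions. The cone generated by $L$ need not be convex. In the stability theory of Chelmuş and Durea [5], the perturbed problems are solved for an enlargement $L_\mu$ of $L$, and their solutions cluster at minima for $L$ itself (see [5, Proposition 3.12 and Theorem 4.2]). Points that are minimal for some enlargement are called proper in [4] and in [5, Definition 4.9]. We ask what the enlargement loses: is every directional minimum a limit of proper ones?

For a convex cone and a compact convex set the answer is the theorem of Arrow, Barankin and Blackwell [1], in the form given in [2] and [9]. The approach through dilating cones is due to Henig [10] and was developed in normed spaces in [3]. Families approximating a given cone are studied in the recent paper [8]. The density theorems known to us all require a convex cone, and a planar example shows that they must (Proposition 2.4).

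That example depends on an exact alignment between the set and the directions, so one may expect density in general position. Results of this kind are familiar in convex geometry, for instance the theorem of Ewald, Larman and Rogers [7] on boundary segments and Schneider's results [13] on exceptional relative positions. The expectation is correct for linear changes of position, in every dimension and with no regularity assumption on the convex set or on $L$ (Theorem 3.4). For rotations it is correct only up to dimension three. The set of rotations of $L$ for which density fails

- is countable if $d=2$ (Theorem 4.5);
- is null if $d=3$, but may have Hausdorff dimension three (Theorems 4.5 and 4.7);
- may have interior points if $d\ge4$ (Theorem 4.8).

Throughout, $L$ is assumed to lie in an open half-space.

Section 2 fixes the notions and relates density to Painlevé–Kuratowski stability. Section 3 treats linear images, by means of a classical lemma on contingent cones. Section 4 is the main part. Its positive result rests on a description of the tangent wedges that $L$ can hold in place against rotations. Its counterexample in dimension four and higher combines a Peano curve with the idea of form closure from the theory of grasping [11]. Section 5 deals with set-valued objectives, and Section 6 lists some open points.

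## 2 Notation and preliminaries

Let $X=\mathbb R^d$, $d\ge2$, with the Euclidean norm, the unit sphere $S_X$ and the standard basis $(e_i)$. For $j\le d$ we identify $\mathbb R^j$ with the span of $e_1,\dots,e_j$. A *convex body* is a compact convex set with nonempty interior. For a convex set $A$ and $x\in A$ we put
$$T(A,x)=\operatorname{cl}\operatorname{cone}(A-x),\qquad N(A,x)=T(A,x)^-,$$
where $T^-$ is the negative polar of $T$.

A nonempty closed set $L\subset S_X$ is *one-sided* if there is $\xi\in X$ with $\langle\xi,\ell\rangle>0$ for all $\ell\in L$. **The letter $L$ always denotes a one-sided set.** For $\mu>0$ and $g\in GL(d)$ let
$$L_\mu=\{x\in S_X\mid d(x,L)\le\mu\},\qquad gL=\{g\ell/\|g\ell\|\mid \ell\in L\}.$$
The set $gL$ is again one-sided.

**Definition 2.1** *The sets of directional minima and of proper directional minima of $A\subset X$ are*
$$\operatorname{DirMin}(A,L)=\{x\in A\mid (A-x)\cap\operatorname{cone}L=\{0\}\},$$
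$$\operatorname{PDirMin}(A,L)=\bigcup_{\mu>0}\operatorname{DirMin}(A,L_\mu),$$
*the first formula being used for any set of directions. The pair $(A,L)$ has the density property if $\operatorname{DirMin}(A,L)\subset\operatorname{cl}\operatorname{PDirMin}(A,L)$. The exceptional set $\mathcal E(A,L)$ consists of those $g\in GL(d)$ for which $(A,gL)$ does not have this property.*

**Remark 2.2** In [5, Definition 3.1] there is also a pointed convex cone $K$, and the minima defined there form the set $\operatorname{DirMin}(A,L\cap-K)$. If $K$ is closed, every nonempty closed subset of $S_X\cap-K$ is one-sided. Our assumption therefore just absorbs $K$ into $L$.

**Proposition 2.3** *The pair $(A,L)$ has the density property if and only if*
$$\operatorname{DirMin}(A,L)\subset\operatorname{Liminf}\operatorname{DirMin}(A,\Lambda_n)$$
*for every sequence of nonempty closed sets $\Lambda_n\subset S_X$ with $\operatorname{Limsup}\Lambda_n\subset L$.*

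**Proof.** By compactness, for each $\mu>0$ we have $\Lambda_n\subset L_\mu$ for large $n$. The lower limit, which is closed, thus contains $\operatorname{cl}\operatorname{PDirMin}(A,L)$. For $\Lambda_n=L_{1/n}$ it equals this set. □

Let $A$ be convex. A point $x\in A$ is a proper minimum exactly when the directions of the vectors in $(A-x)\setminus\{0\}$ stay at positive distance from $L$. Hence
$$x\in\operatorname{PDirMin}(A,L)\iff L\cap T(A,x)=\emptyset. \tag{2.1}$$
Since $\operatorname{int}T(A,x)\subset\operatorname{cone}(A-x)$, we also have
$$x\in\operatorname{DirMin}(A,L)\implies L\cap\operatorname{int}T(A,x)=\emptyset. \tag{2.2}$$

We will use the fact that *distinct normal cones of $A$ have disjoint relative interiors*. Indeed, let $n$ be relatively interior to both $N(A,x)$ and $N(A,x')$. The functional $\langle\cdot,x'-x\rangle$ is nonpositive on $N(A,x)$ and vanishes at $n$, so it vanishes on $N(A,x)$. This gives $N(A,x)\subset N(A,x')$, and equality follows by symmetry.

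**Proposition 2.4** *The pair $(A,L)$ has the density property for every compact convex $A$ if and only if $\operatorname{cone}L$ is convex.*

**Proof.** Let $\operatorname{cone}L$ be convex. By the Arrow–Barankin–Blackwell theorem for closed pointed convex cones [2, 9], every minimum is a limit of points that maximize on $A$ some linear functional positive on $L$. These points are proper by (2.1).

If $\operatorname{cone}L$ is not convex, there are independent $\ell_1,\ell_2\in L$ such that $s\ell_1+t\ell_2\notin\operatorname{cone}L$ for all $s,t>0$. Put
$$A=\{s\ell_1+t\ell_2\mid t\ge s^2,\ s\ge t^2\}.$$
The origin is a minimum, and it is not proper because $\ell_1\in T(A,0)$. At every point of $A$ other than $0$ and $\ell_1+\ell_2$ one inequality is strict, so $s$ or $t$ can be increased. Thus the origin is an isolated minimum. □

Call a subset of a smooth manifold *thin* if it is covered by countably many Lipschitz hypersurfaces. Thin sets are null. They are countable in dimension one, and they lie on countably many Lipschitz curves in dimension two. The contingent cone of $E$ at $p$ consists of the limits of $(p_k-p)/t_k$ with $p_k\in E$ and $t_k\downarrow0$. The next lemma is classical (see [12, Chapter IX]).

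**Lemma 2.5** *Let $E$ be a subset of a smooth submanifold of a Euclidean space. The points of $E$ at which the contingent cone of $E$ is not the whole tangent space form a thin set.*

**Proof.** Work in a chart. For each such point $p$ there is a truncated open circular cone $\Gamma$, from a fixed countable family, with $(p+\Gamma)\cap E=\emptyset$. Two points with the same $\Gamma$ differ by a vector outside $\Gamma\cup-\Gamma$. So the points with a given $\Gamma$ lie locally on a Lipschitz graph. □

Null sets in $GL(d)$ and $SO(d)$ refer to Haar measure. We recall that analytic sets, in particular projections of Borel sets, are measurable.

## 3 Linear perturbations of the directions

Let $\mathcal G$ be $GL(d)$ or $SO(d)$, and let $\mathfrak g$ be, respectively, the space of all matrices or of all skew-symmetric matrices.

**Definition 3.1** *Let $T$ be a solid closed convex cone with $L\cap\operatorname{int}T=\emptyset$. A matrix $M$ releases $L$ from $T$ if $\langle n,M\ell\rangle>0$ whenever $\ell\in L\cap T$, $n\in T^-\setminus\{0\}$ and $\langle n,\ell\rangle=0$.*

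**Lemma 3.2** *Let $(T_z)_{z\in Z}$ be any family of solid closed convex cones indexed by a separable metric space, and put $Z(g)=\{z\mid gL\cap T_z=\emptyset\}$. Consider those $g\in\mathcal G$ for which there is $z\notin\operatorname{cl}Z(g)$ such that $gL\cap\operatorname{int}T_z=\emptyset$ and some $M\in\mathfrak g$ releases $gL$ from $T_z$. They form a thin subset of $\mathcal G$.*

**Proof.** For $U$ in a countable base of $Z$, let $E_U=\{g\in\mathcal G\mid Z(g)\cap U=\emptyset\}$. Given $g,z,M$ as in the statement, choose $U\ni z$ with $g\in E_U$. By Lemma 2.5, it suffices to show that $Mg$ is not in the contingent cone of $E_U$ at $g$.

Suppose that $g_k\in E_U$, $t_k\downarrow0$ and $(g_k-g)/t_k\to Mg$. Put $h_k=g_kg^{-1}$. Since $z\notin Z(g_k)$, there is $\ell_k\in gL$ with $h_k\ell_k\in T_z$. Since $\ell_k\notin\operatorname{int}T_z$, there is a unit vector $n_k\in T_z^-$ with $\langle n_k,\ell_k\rangle\ge0$. Hence
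$$\langle n_k,\,t_k^{-1}(h_k-I)\ell_k\rangle\le0.$$
A cluster point $(\ell,n)$ of $(\ell_k,n_k)$ satisfies $\ell\in gL\cap T_z$, $\langle n,\ell\rangle=0$ and $\langle n,M\ell\rangle\le0$. This contradicts the choice of $M$. □

The following lemma takes care of sets without interior points.

**Lemma 3.3** *Let $A$ be a convex body of a subspace $V\subset X$, and let $\mathcal H$ be $GL(V)$ or $SO(V)$, according to $\mathcal G$. If the exceptional set in $\mathcal H$ is null for every one-sided subset of $S_V$, then $\mathcal E(A,L)\cap\mathcal G$ is null.*

**Proof.** The pairs $(g,x)\in\mathcal G\times A$ with $x\notin\operatorname{DirMin}(A,gL)$ form a $\sigma$-compact set. So, for open $U$, the condition $\operatorname{DirMin}(A,gL)\cap U\neq\emptyset$ defines an analytic set of $g$. The same condition for $\operatorname{PDirMin}$ defines an open set. Letting $U$ run through a countable base, we see that $\mathcal E=\mathcal E(A,L)\cap\mathcal G$ is measurable.

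Let $\mathcal H$ act trivially on $V^\perp$. The minima and, by (2.1), the proper minima depend only on the directions lying in $V$. Moreover, $(hgL)\cap V=h(gL\cap V)$. Hence $\{h\in\mathcal H\mid hg\in\mathcal E\}$ is null for every $g$; it is empty if $gL\cap V=\emptyset$. Fubini's theorem on $\mathcal H\times\mathcal G$ and the invariance of Haar measure show that $\mathcal E$ is null. □

If $A$ is a point or a segment, then $\operatorname{cone}(A-x)$ is closed and all minima are proper.

**Theorem 3.4** *For every compact convex $A\subset X$ and every one-sided $L$, the set $\mathcal E(A,L)$ is null in $GL(d)$. It is thin if $A$ is a convex body.*

**Proof.** By Lemma 3.3 and a translation, we may assume that $A$ is a body. Take $Z=\operatorname{bd}A$ and $T_x=T(A,x)$, so that $Z(g)=\operatorname{PDirMin}(A,gL)$. If $g$ is exceptional, there is a minimum $x\notin\operatorname{cl}Z(g)$, and $gL\cap\operatorname{int}T_x=\emptyset$ by (2.2). Choose $e\in\operatorname{int}T_x$ and $\xi$ positive on $gL$. The matrix $M=-e\xi^{\top}$ releases $gL$ from $T_x$, because
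$$\langle n,M\ell\rangle=-\langle n,e\rangle\langle\xi,\ell\rangle>0.$$
Lemma 3.2 gives the conclusion. □

**Example 3.5** Convexity of $A$ cannot be dropped, even for semialgebraic sets. Let $A$ consist of the points $(x,y,z)\in[-1,1]^3$ such that
$$x\le0,\ |y|\ge|x|\qquad\text{or}\qquad x\ge0,\ |y-xz|\ge2x^2.$$
Let $L$ consist of the directions of $(1,a,b)$ and $(-1,a',b')$, where $|a|,|a'|<1/4$ and $b,b'\in(0,2)$.

Both rays from $p=(0,0,a)$ meet $A$ only at $p$. On the other hand, for $c\ne \tilde a$ and $|c|<1$, the ray from $(0,0,c)$ in direction $(1,\tilde a,b)$ starts inside $A$. Hence $p$ is not proper, and the nearby points of the $z$-axis are not minima. Nearby points with $x\neq0$ are dominated by a point of the square $\{x=0\}\cap[-1,1]^3\subset A$, and those with $x=0\neq y$ are interior. So density fails for an open set of pairs of directions.

## 4 Rotations of the directions

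The matrix used in Theorem 3.4 is not skew-symmetric, and a release by rotation may be impossible. In $\mathbb R^3$ the difficulty comes from the points with a two-dimensional normal cone, since there may be uncountably many such cones.

For $B\in SO(3)$ with columns $m,p,v$ and for $\alpha\in(0,\pi/2)$, put
$$u_\pm=\cos\alpha\,m\pm\sin\alpha\,p,\qquad n_\pm=-\sin\alpha\,m\pm\cos\alpha\,p,$$
$$W(B,\alpha)=\{h\in\mathbb R^3\mid\langle n_+,h\rangle\le0,\ \langle n_-,h\rangle\le0\}.$$
We call $W(B,\alpha)$ a *wedge* with *frame* $B$ and *axis* $v$. Its faces are $\Pi_\pm=\mathbb R_+u_\pm+\mathbb Rv$. Its polar is the sector in $v^\perp$ with bisector $-m$ and half-angle $\pi/2-\alpha$. The data of a second wedge will carry primes. We write $H_\theta$ for the rotation by $\theta$ about $e_3$.

A wedge $W$ is *locked by $L$* if $L\cap\operatorname{int}W=\emptyset$ and each of the sets $L\cap\Pi_\pm$ contains a point with $\langle\ell,v\rangle\ge0$ and a point, possibly the same, with $\langle\ell,v\rangle\le0$.

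**Lemma 4.1** *If $L\cap\operatorname{int}W=\emptyset$ and the wedge $W$ is not locked by $L$, then a skew-symmetric matrix releases $L$ from $W$.*

**Proof.** It suffices to have $\langle n_\pm,M\ell\rangle>0$ on $L\cap\Pi_\pm$. For skew-symmetric $M$, the numbers $\gamma=\langle p,Mm\rangle$ and $\delta_\pm=\langle n_\pm,Mv\rangle$ can be prescribed freely, and
$$\langle n_\pm,M(au_\pm+bv)\rangle=\pm\gamma a+\delta_\pm b.$$
By symmetry, assume that $b$ has a strict constant sign on the compact, possibly empty, set $L\cap\Pi_+$. Take $\xi$ positive on $L$, and put $\gamma=-\langle\xi,u_-\rangle$ and $\delta_-=\langle\xi,v\rangle$. Then $\langle n_-,M\ell\rangle=\langle\xi,\ell\rangle>0$ on $L\cap\Pi_-$. Finally, take $\delta_+$ with the sign of $b$ and with $|\delta_+|$ large. □

Call $\mathcal B\subset SO(3)$ *sparse* if

(a) $\mathcal B$ is analytic;

(b) each unit vector is the third column of at most countably many members of $\mathcal B$;

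(c) the third columns of the members of $\mathcal B$ lie on countably many Lipschitz curves in the sphere.

Condition (c) holds if $\mathcal B$ is a countable union of classes, for each of which there are $c,\varepsilon>0$ such that, within the class,
$$\|B-B'\|<\varepsilon\implies|\langle v'-v,m\rangle|\ge c\|v'-v\|. \tag{4.1}$$
Indeed, split a class into finitely many pieces of diameter less than $\min\{\varepsilon,c/2\}$. On each piece, replace $m$ by the first column $m_0$ of a fixed member. Then $v$ becomes a Lipschitz function of the real parameter $\langle v,m_0\rangle$.

**Lemma 4.2** *If $\mathcal B$ and $\mathcal B'$ are sparse, then $\{BB'^{-1}\mid B\in\mathcal B,\ B'\in\mathcal B'\}$ is null in $SO(3)$.*

**Proof.** We may restrict the third columns to two short Lipschitz curves $v(t)$ and $v'(s)$. Using smooth local sections of $B\mapsto Be_3$, choose Lipschitz curves $C(t),C'(s)$ in $SO(3)$ with these third columns. Then $B=C(t)H_\theta$ and $B'=C'(s)H_{\theta'}$, so
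$$BB'^{-1}=C(t)H_{\theta-\theta'}C'(s)^{-1}.$$
The triples $(t,\theta-\theta',s)$ that occur form an analytic subset of $\mathbb R^3$ by (a). Its sections for fixed $(t,s)$ are countable by (b), so it is null. Its image under a Lipschitz map into the three-dimensional manifold $SO(3)$ is null too. □

**Lemma 4.3** *For a convex body $A\subset\mathbb R^3$, the frames of the wedges that are tangent cones of $A$ form a sparse set $\mathcal B_A$.*

**Proof.** The map $x\mapsto N(A,x)\cap S_X$ has closed graph, so it is a Borel map from $\operatorname{bd}A$ into the space of compact sets. Hence $\{(x,B,\alpha)\mid N(A,x)=W(B,\alpha)^-\}$ is Borel, which gives (a). The two-dimensional normal cones lying in a given plane $v^\perp$ have disjoint relative interiors, which gives (b).

For (c), fix a rational $\beta>0$ and consider the class of wedges with $\pi/2-\alpha>2\beta$. Take two of them with $\angle(m,m')<\beta$, $\langle v,v'\rangle>0$ and $v\ne v'$. Let $z$ be a unit vector in $v^\perp\cap v'^\perp$ with $\langle z,-m\rangle\ge0$. If $\angle(z,-m)<\beta$, then $z$ is relatively interior to two distinct normal cones, which is impossible. So $\beta\le\angle(z,-m)\le\pi/2$.

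The projection $w$ of $v'$ onto $v^\perp$ is orthogonal to $z$, and $\|w\|\ge\|v'-v\|/\sqrt2$. Therefore
$$|\langle v'-v,m\rangle|=|\langle w,m\rangle|\ge\frac{\sin\beta}{\sqrt2}\,\|v'-v\|,$$
and (4.1) holds. □

The wedges locked by $L$ have the same structure, although $L$ is an arbitrary one-sided set.

**Lemma 4.4** *The frames of the wedges locked by $L$ form a sparse set $\mathcal B_L$.*

**Proof.** The locked pairs $(B,\alpha)$ form a closed subset of $SO(3)\times(0,\pi/2)$, which gives (a). Since $L$ cannot contain both $v$ and $-v$, each face of a locked wedge contains a point of $L$ outside $\mathbb Rv$. Distinct locked wedges with the same axis therefore have disjoint interiors, which gives (b).

We prove (c). If $v$ or $-v$ belongs to $L$, then $m$ is not in the contingent cone of $L$ at that point, because $L\cap\operatorname{int}W=\emptyset$. By Lemma 2.5, these axes lie on countably many Lipschitz curves.

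Now let $\pm v\notin L$. Since $\langle n_\mp,au_\pm+bv\rangle=-a\sin2\alpha$, there is a rational $\eta>0$ with
$$\langle n_\mp,\ell\rangle\le-\eta\quad\text{for all }\ell\in L\cap\Pi_\pm.$$
Form countably many classes by fixing $\eta$ and an interval of length $\eta/2$ containing $\alpha$. Take two wedges of one class with $\|B-B'\|<\eta/2$ in the operator norm. Then $\|n_\pm-n'_\pm\|<\eta$.

Every $\ell\in L\cap\Pi_\pm$ thus satisfies $\langle n'_\mp,\ell\rangle<0$. As $\ell\notin\operatorname{int}W'$, it follows that $\langle n'_\pm,\ell\rangle\ge0$. Since $W$ is locked, $u_\pm$ is a nonnegative combination of such points. Using also the symmetry between the two wedges, we get
$$\langle n'_\pm,u_\pm\rangle\ge0,\qquad\langle n_\pm,u'_\pm\rangle\ge0.$$
The sum of these four numbers is $2\sin(\alpha+\alpha')\big(\langle p,p'\rangle-\langle m,m'\rangle\big)$. Hence
$$\langle p,p'\rangle\ge\langle m,m'\rangle. \tag{4.2}$$

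Suppose $B\ne B'$, and let $B'B^{-1}$ be the rotation by $\vartheta\in(0,\pi]$ about the unit vector $\omega$. For a unit vector $y$,
$$\langle y,B'B^{-1}y\rangle=\cos\vartheta+(1-\cos\vartheta)\langle\omega,y\rangle^2.$$
So (4.2) means that $|\langle\omega,p\rangle|\ge|\langle\omega,m\rangle|$. With $r=\|\omega\times v\|$, this gives $|\langle\omega\times v,m\rangle|=|\langle\omega,p\rangle|\ge r/\sqrt2$. Rodrigues' formula
$$v'-v=\sin\vartheta\;\omega\times v+(1-\cos\vartheta)\,\omega\times(\omega\times v)$$
now yields $\|v'-v\|=2r\sin(\vartheta/2)$ and
$$|\langle v'-v,m\rangle|\ge\Big(\frac{\cos(\vartheta/2)}{\sqrt2}-\sin(\vartheta/2)\Big)\|v'-v\|.$$
Thus (4.1) holds with $c=1/2$ and $\varepsilon$ small. □

**Theorem 4.5** *Let $A\subset\mathbb R^d$ be compact and convex, and let $L$ be one-sided. Then $\mathcal E(A,L)\cap SO(d)$ is countable if $d=2$ and null in $SO(3)$ if $d=3$.*

**Proof.** First let $A$ be a body. Let $R$ be an exceptional rotation, take
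$$x\in\operatorname{DirMin}(A,RL)\setminus\operatorname{cl}\operatorname{PDirMin}(A,RL),$$
and put $T=T(A,x)$. By (2.1) and (2.2), $RL$ meets $T$ but not $\operatorname{int}T$. We distinguish cases according to the dimension of $N(A,x)$.

*Dimension one.* Let $n$ be the unit normal and let $\xi$ be positive on $RL$. The matrix $M=n\xi^\top-\xi n^\top$ satisfies $\langle n,M\ell\rangle=\langle\xi,\ell\rangle$ for $\ell\perp n$, so it releases $RL$ from $T$. By Lemma 3.2, the rotations arising in this case form a thin set.

*Dimension $d$.* These normal cones have disjoint interiors, so there are only countably many possibilities for $T$. Fix one, and put $E=\{R'\in SO(d)\mid R'L\cap\operatorname{int}T=\emptyset\}$. Take $\ell\in RL\cap T$, $e\in\operatorname{int}T$ and $M=e\ell^\top-\ell e^\top$. If $(R_k-R)/t_k\to MR$ with $t_k\downarrow 0$, then for large $k$
$$R_kR^{-1}\ell=(1-t_k\langle e,\ell\rangle)\ell+t_k(e+o(1))\in\operatorname{int}T.$$
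So $MR$ is not in the contingent cone of $E$ at $R$. By Lemma 2.5, these rotations also form a thin set. This completes the proof for planar bodies.

*Dimension two, with $d=3$.* Here $T=W(B,\alpha)$ with $B\in\mathcal B_A$. If $T$ is not locked by $RL$, Lemmas 4.1 and 3.2 place $R$ in a thin set. If it is locked, then $B'=R^{-1}B\in\mathcal B_L$ and $R=BB'^{-1}$. By Lemmas 4.2–4.4, such rotations form a null set.

For a two-dimensional $A\subset\mathbb R^3$, apply Lemma 3.3 and the planar case. Points and segments have no exceptional rotations. □

The two negative results use bodies whose tangent cones along a circular edge are prescribed by merely continuous data. Let $j\ge2$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $G_t$ be the rotation by $t$ in the $(e_j,e_{j+1})$-plane, and put $x_t=-G_te_j$.

**Lemma 4.6** *Let $\nu_1,\dots,\nu_q:\mathbb T\to\mathbb R^j$ be continuous. Suppose that, for each $t$, the vectors $\nu_i(t)$ span $\mathbb R^j$ and have negative last coordinate. Put $n_i(t)=G_t\nu_i(t)$. Then there is a convex body $A\subset\mathbb R^{j+1}$, containing the circle $\{x_t\mid t\in\mathbb T\}$, with the following properties for every $t$.*

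*(i) $T(A,x_t)=\{h\mid\langle n_i(t),h\rangle\le0\text{ for all }i\}$, and $A\setminus\{x_t\}\subset x_t+\operatorname{int}T(A,x_t)$.*

*(ii) Let $h_1,\dots,h_q$ satisfy $\langle n_k(t),h_i\rangle<0$ for $k\ne i$. If $y\in A$ is close enough to $x_t$ and is not on the circle, then $T(A,y)$ contains some $h_i$.*

**Proof.** Choose $c>0$ with $\langle\nu_i(t),e_j\rangle\le-4c$ for all $i,t$. Define
$$\varphi_{i,t}(y)=\langle n_i(t),y-x_t\rangle+c\|y-x_t\|^2,\qquad A=\{y\mid\varphi_{i,t}(y)\le0\text{ for all }i,t\}.$$
Since $\varphi_{i,t}(0)\le-3c$, the set $A$ is a convex body and Slater's condition holds. The index set is compact, so $T(A,y)$ is the polar of the set of gradients of the constraints active at $y$. Moreover,
$$\varphi_{i,s}(x_t)=\big(\langle\nu_i(s),e_j\rangle+2c\big)\big(1-\cos(s-t)\big),$$
which is negative for $s\ne t$ and zero for $s=t$. Together with the inequality $\langle n_i(t),a-x_t\rangle\le-c\|a-x_t\|^2$ for $a\in A$, this gives (i).

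It also follows that, if $y\in A$ is close to $x_t$ and $\varphi_{k,s}$ is active at $y$, then $s$ is close to $t$ and $\nabla\varphi_{k,s}(y)$ is close to $n_k(t)$. Thus $h_i\in T(A,y)$ unless a constraint with index $i$ is active at $y$.

Suppose that (ii) fails. Then there are points $y_r\to x_t$ of $A$, off the circle, at each of which every index $i$ has an active constraint $\varphi_{i,s_{r,i}}$. Write
$$y_r=x_{\tau_r}+G_{\tau_r}z_r,\qquad \tau_r\to t,\quad z_r\in\mathbb R^j\setminus\{0\},$$
and assume that $z_r/\|z_r\|\to z$. From $\varphi_{i,\tau_r}(y_r)\le0$ we get $\langle\nu_i(t),z\rangle\le0$. Since $x_{\tau_r}\in A$, we also have $\langle\nabla\varphi_{i,s_{r,i}}(y_r),y_r-x_{\tau_r}\rangle\ge0$, whence $\langle\nu_i(t),z\rangle\ge0$. So the unit vector $z\in\mathbb R^j$ is orthogonal to all $\nu_i(t)$, a contradiction. □

In contrast to Theorem 3.4, the null set in Theorem 4.5 need not be thin when $A$ is a body.

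**Theorem 4.7** *There are a convex body $A\subset\mathbb R^3$ and a one-sided union $L$ of two arcs such that $\mathcal E(A,L)\cap SO(3)$ has Hausdorff dimension three.*

**Proof.** Take $j=2$, so that $G_t$ is the rotation about $e_1$. Put
$$W=\{h\mid |h_1|\le h_2\},\qquad L=\{G_s(\pm e_1+e_2)/\sqrt2\mid |s|\le1\}.$$
The vector $e_2$ is positive on $L$. Since $|h_1|=(h_2^2+h_3^2)^{1/2}$ on $L$, the set $L$ misses the interior of every $G_sW$.

There is a continuous function $\theta:\mathbb T\to[\pi/16,\pi/8]$ whose graph has Hausdorff dimension two (see [14]). Apply Lemma 4.6 to $\nu_\pm(t)=H_{\theta(t)}(\pm e_1-e_2)$. Then $T(A,x_t)=G_tH_{\theta(t)}W$. We show that every rotation
$$R=G_tH_{\theta(t)}G_s,\qquad t\in\mathbb T,\quad |s|<1,$$
is exceptional.

We have $R^{-1}T(A,x_t)=G_{-s}W$, so $x_t\in\operatorname{DirMin}(A,RL)$ by (i).

The wedge $W$ contains the circular cone with axis $e_2$ and half-angle $\pi/4$. Hence, for $\tau$ close to $t$, the wedge $R^{-1}T(A,x_\tau)$ contains such a cone with axis $G_{s'}(\sin\psi\,e_1+\cos\psi\,e_2)$, where $|s'|<1$ and $|\psi|$ is small. This axis makes the angles $\pi/4\mp\psi$ with the points $G_{s'}(\pm e_1+e_2)/\sqrt2$ of $L$. One of these points lies in the cone, so $x_\tau$ is not a proper minimum for $RL$.

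The vectors $h_\pm=G_tH_{\theta(t)}(\pm e_1+e_2)/\sqrt2$ belong to $RL$ and satisfy the hypothesis of (ii). So the points near $x_t$ and off the circle are not proper minima either, and $R$ is exceptional.

Finally, the Euler parametrization $(t,\theta,s)\mapsto G_tH_\theta G_s$ is a local diffeomorphism for $0<\theta<\pi$. The product of the graph of $\theta$ with an interval has Hausdorff dimension three, and so does its image. □

From dimension four on, the tangent cones along an edge can have many facets. Each direction can then touch its own facet, and the facets can be adjusted independently.

**Theorem 4.8** *For every $d\ge4$ there are a convex body $A\subset\mathbb R^d$ and a one-sided set $L$ of $8(d-3)$ directions such that $\mathcal E(A,L)$ contains a neighborhood of the identity in $SO(d)$. The diameter of $L$ can be taken arbitrarily small.*

**Proof.** *Step 1: the directions.* Fix $\varepsilon>0$, and put $q=8(d-3)$ and $\theta_i=2\pi i/q$ for $1\le i\le q$. Define
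$$u_i=(2\varepsilon\cos\theta_i,\ \varepsilon\sin\theta_i,\ 1),\qquad \bar\nu_i=(\tfrac12\cos\theta_i,\ \sin\theta_i,\ -\varepsilon),$$
$$\ell_i=\big(u_i,\ \varepsilon\cos4\theta_i,\ \varepsilon\cos8\theta_i,\ \dots,\ \varepsilon\cos4(d-3)\theta_i\big)\in\mathbb R^d.$$
Let $L=\{\ell_i/\|\ell_i\|\}$. This set is one-sided and shrinks to $e_3$ as $\varepsilon\to0$. We have
$$\langle\bar\nu_k,\ell_i\rangle=\varepsilon\big(\cos(\theta_i-\theta_k)-1\big). \tag{4.3}$$

*Claim: if $D$ is a $3\times d$ matrix whose left $3\times3$ block is skew-symmetric, and $\langle\bar\nu_i,D\ell_i\rangle\ge0$ for all $i$, then $D=0$.*

Write the left block as $u\mapsto\omega\times u$. Its contribution to $\langle\bar\nu_i,D\ell_i\rangle$ is $\langle\omega,u_i\times\bar\nu_i\rangle$, where
$$u_i\times\bar\nu_i=\big(-(1+\varepsilon^2)\sin\theta_i,\ (\tfrac12+2\varepsilon^2)\cos\theta_i,\ \tfrac34\varepsilon\sin2\theta_i\big).$$
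So, as a function of $\theta=\theta_i$, the quantity $\langle\bar\nu_i,D\ell_i\rangle$ is a linear combination of the functions in the triples
$$(\sin\theta,\ \cos\theta,\ \sin2\theta),\qquad(\cos4k\theta\cos\theta,\ \cos4k\theta\sin\theta,\ \cos4k\theta),\quad1\le k\le d-3.$$
The coefficients are fixed nonzero multiples of the entries of $\omega$ and of the last $d-3$ columns of $D$.

The triples use the frequencies $\{\pm1,\pm2\}$ and $\{\pm(4k-1),\pm4k,\pm(4k+1)\}$. Modulo $q$, these sets are pairwise disjoint and do not contain $0$. Each triple is linearly independent on the points $\theta_i$, as evaluation at $0,\pi/4,\pi/2,\pi$ shows. Thus all the functions together are linearly independent, and each has sum zero over the $\theta_i$. A nonnegative combination of them must vanish identically, so $D=0$. The claim is proved.

*Step 2: cones that no small rotation releases.* For $P\in SO(d)$ near $I$, put
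$$\nu_i(P)=\bar\nu_i-\frac{\langle\bar\nu_i,P\ell_i\rangle}{\langle e_3,P\ell_i\rangle}\,e_3\in\mathbb R^3.$$
Then $\nu_i(I)=\bar\nu_i$ and $\langle\nu_i(P),P\ell_i\rangle=0$. There is a path-connected neighborhood $\mathcal V$ of $I$ such that, for all $P,P'\in\mathcal V$:

1. the vectors $\nu_i(P)$ span $\mathbb R^3$ and have negative third coordinate;
2. $\langle\nu_k(P),P'\ell_i\rangle<0$ for $k\ne i$;
3. $\langle\nu_i(P),P'\ell_i\rangle\le0$ for at least one $i$.

The first two properties follow from continuity and (4.3). If the third fails in every neighborhood, there are $P_r,P'_r\to I$ with
$$\langle\nu_i(P_r),J(P'_r-P_r)\ell_i\rangle>0\quad\text{for all }i,$$
where $J$ is the projection onto $\mathbb R^3$. Let $D\ne0$ be a cluster point of $D_r=J(P_r'-P_r)/\|J(P'_r-P_r)\|$. The matrices $JP_r$ and $JP'_r$ have orthonormal rows, so
$$D_r(JP'_r)^\top+JP_rD_r^\top=0.$$
In the limit, the left block of $D$ is skew-symmetric and $\langle\bar\nu_i,D\ell_i\rangle\ge0$ for all $i$. This contradicts the claim.

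*Step 3: one body for all nearby rotations.* Take $j=3$, and let $G_t$ act trivially on the last $d-4$ coordinates. Choose $\delta\in(0,1)$ and a neighborhood $\mathcal U$ of $I$ in $SO(d)$, homeomorphic to a closed cube, such that
$$G_{-\tau}R\in\mathcal V\quad\text{for }|\tau|\le2\delta,\ R\in\mathcal U.$$
Let $t\mapsto R_t$ be a continuous map of $[-\delta,\delta]$ **onto** $\mathcal U$. Put $P_t=G_{-t}R_t$, and extend $t\mapsto P_t$ to a continuous map $\mathbb T\to\mathcal V$. Lemma 4.6, applied to $\nu_i(P_t)$, gives a body $A_0\subset\mathbb R^4$. Let $A=A_0\times[-1,1]^{d-4}$.

Fix $R\in\mathcal U$, and choose $t\in[-\delta,\delta]$ with $R=R_t$. Let $h_i$ be the component of $R\ell_i$ in $\mathbb R^4$. Then
$$\langle n_k(t),h_i\rangle=\langle\nu_k(P_t),P_t\ell_i\rangle,$$
which is zero for $k=i$ and negative otherwise. So $h_i\neq0$ and $h_i\notin\operatorname{int}T(A_0,x_t)$. By (i), $(x_t,0)\in\operatorname{DirMin}(A,RL)$.

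Let $(y,y')\in A$ be close to $(x_t,0)$. Its tangent cone is $T(A_0,y)\times\mathbb R^{d-4}$. If $y$ is off the circle, this cone contains some $R\ell_i$ by (ii). If $y=x_\tau$, then $|\tau|\le2\delta$, and the same conclusion follows from (i) and properties 2 and 3, with $P=P_\tau$ and $P'=G_{-\tau}R$. By (2.1), there is no proper minimum near $(x_t,0)$. Hence $R\in\mathcal E(A,L)$. □

## 5 Density for vector optimization problems

Let $Y$ be finite-dimensional and let $Q\subset Y$ be a solid pointed convex cone. Consider $F:X\rightrightarrows Y$ and $A\subset X$. As in [5, Definition 4.1], $\operatorname{WDirMin}(F,A,L,Q)$ is the set of $(x,y)\in\operatorname{Gr}F\cap(A\times Y)$ such that
$$\big(F(A\cap[x+\operatorname{cone}L])-y\big)\cap-\operatorname{int}Q=\emptyset.$$
The map $F$ is $Q$-convex if $\operatorname{Gr}F+\{0\}\times Q$ is convex.

**Theorem 5.1** *Let $F$ be $Q$-convex with nonempty values, let $A$ be closed and convex with nonempty interior, and let $L$ be one-sided. For all $g$ outside a thin subset of $GL(d)$,*
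$$\operatorname{WDirMin}(F,A,gL,Q)\subset\operatorname{cl}\bigcup_{\mu>0}\operatorname{WDirMin}(F,A,(gL)_\mu,Q).$$

**Proof.** For $y\in Y$, the set $O_y=\{u\in X\mid F(u)\cap(y-\operatorname{int}Q)\ne\emptyset\}$ is convex. Take $w\in F(u)\cap(y-\operatorname{int}Q)$, any $u'\in X$ and any $w'\in F(u')$. For small $t>0$,
$$(1-t)w+tw'\in\big(F((1-t)u+tu')+Q\big)\cap(y-\operatorname{int}Q),$$
so $(1-t)u+tu'\in O_y$. Every point of $O_y$ is thus a core point, and $O_y$ is open. Consequently, $S_y=A\cap O_y$ is convex, and it is either empty or solid.

A point $(x,y)\in\operatorname{Gr}F\cap(A\times Y)$ is a weak minimum for a set of directions $\Lambda$ exactly when $S_y\cap(x+\operatorname{cone}\Lambda)=\emptyset$. If $S_y=\emptyset$, this holds for every $\Lambda$. If $x\in S_y$, it holds for none.

Let $Z$ be the set of the remaining points $z=(x,y)$, and put $T_z=\operatorname{cl}\operatorname{cone}(S_y-x)$. As in (2.1), $z$ is a weak minimum for some $(gL)_\mu$ if and only if $gL\cap T_z=\emptyset$. As in (2.2), if $z$ is a weak minimum for $gL$, then $gL\cap\operatorname{int}T_z=\emptyset$. In that case the matrix from the proof of Theorem 3.4 releases $gL$ from $T_z$. Lemma 3.2 completes the proof. □

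For maps, rotations are insufficient already in the plane.

**Example 5.2** Let $A=X=\mathbb R^2$, $Y=\mathbb R$ and $Q=\mathbb R_+$. Here properness is exactly the notion of [5, Definition 4.9]. Consider the convex function
$$f(a,b)=\max\Big\{a+\tfrac12b^2,\ \max_{0\le s\le2}\big(sb-s^2(a+\tfrac12)\big)\Big\}.$$
Near $(0,t)$, where $0<t<2$, it equals $a+b^2/2$ for $a\ge0$ and $b^2/(4a+2)$ for $a\le0$. The two gradients at $(0,t)$ are $(1,t)$ and $t(-t,1)$, and they are orthogonal. The descent directions at $(0,t)$ therefore form an open quadrant $C_t$ containing $(0,-1)$, with edges along $(-1,-t)$ and $(t,-1)$.

Let $\Lambda^t$ consist of the two edge directions. Then $(0,t)$ is a directional minimum for $\Lambda^t$, and it is not proper. At nearby points with $a\ne0$, one of the two directions is a descent direction. The same is true at nearby points $(0,t')$ with $t'\ne t$, since $C_{t'}$ is a nontrivial small rotation of $C_t$. So this minimum is isolated. The sets $\Lambda^t$ are the rotations of one pair of directions through an open interval of angles, and density fails for all of them.

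## 6 Concluding remarks

By Proposition 2.3, Theorems 3.4 and 4.5 are also stability statements. In almost every position covered by them, each directional minimum of a compact convex set is a limit of minima for any sequence of direction sets converging to the given one. In particular, the minima for the enlargements converge, in the Painlevé–Kuratowski sense, to the closure of the set of minima as $\mu\downarrow0$.

We do not know the least number of directions for which the conclusion of Theorem 4.8 can hold, nor whether it can hold for an orthonormal basis. The proofs use finite dimension throughout, and we have not considered infinite-dimensional analogues.
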